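\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cX}{\mathcal X}
\newcommand{\hX}{\widehat{\mathcal X}}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Mean or the Last Sample: A Short Proof for Bandits with Stochastic and Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit multi-armed bandits with general long-term constraints. Bernasconi, Castiglioni, Celli and Fusco showed that one optimistic algorithm keeps the violation at $\widetilde O(\sqrt{KT})$ whether the constraints are stochastic or adversarial. In the first case it has $\widetilde O(\sqrt{KT})$ regret without Slater's condition, and in the second it attains the optimal competitive ratio. Their proof is built around a cost estimator whose learning rate reacts to the violation accumulated so far. We give a simpler proof that removes this feedback. The cost of an action is estimated by its empirical mean while its confidence intervals have a common point, and by its last sample afterwards. On i.i.d.\ costs the true mean is such a point with high probability. On arbitrary costs the errors made after the switch telescope. We recover the same regret bounds and lower the constant in the anytime violation bound from $53$ to $12$.
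\end{abstract}

\section{Introduction}

In a bandit problem with long-term constraints, a learner picks one of $K$ actions in each of $T$ rounds and sees only the reward and the $m$ costs of that action. It seeks a large total reward, subject to each total cost being at most sublinear in $T$. The rewards are adversarial. The costs are either i.i.d.\ or adversarial, and a best-of-both-worlds algorithm has to do well without being told which.

The problem grew out of bandits with knapsacks \cite{BKS,AD,ISSS}. The first best-of-both-worlds results for general constraints were primal-dual, and needed Slater's condition to reach $\widetilde O(\sqrt T)$ regret \cite{CCMRG,BCC}. Bernasconi, Castiglioni, Celli and Fusco \cite{BCCF} dispensed with this condition, and made the dependence on $m$ logarithmic, by running a regret minimizer inside optimistic estimates of the feasible set.

The hard part of their argument concerns the cost estimator, a weighted mean whose learning rate grows with the current violation. To bound the violation, they rewrite the estimator as gradient descent, derive an inequality for every time interval in terms of the rates, and study the excursions of the violation above a threshold. Under stochastic constraints there is also a circularity: the estimates are accurate if the violation is small, and the violation is small if the estimates are accurate. They resolve it by an induction over time under five concentration events. The later extension to Markov decision processes \cite{SCCMG} follows the same plan, and we know of no simpler proof. Appendix~\ref{app:related} discusses other related work.

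\subsection{Our contribution}

We prove the main result of \cite{BCCF}, that is, the stochastic and adversarial theorems of its Section~7, together with its bound on positive violations. The assumptions are the same and the constants are equal or smaller.

Algorithm~1 of \cite{BCCF} takes the bonus and the weights of the estimator as inputs. We keep that algorithm and its regret minimizer, truncate the bonus at $2$, and supply different weights: they are either uniform or concentrated on the last sample. The choice between the two depends only on the samples of one action and one constraint. As a result, the estimator can be analyzed through one deterministic lemma about a sequence of numbers (Lemma~\ref{lem:main}), whose proof is two displayed lines. The learning rates of the estimator, the interval bounds, the excursion argument and the circularity all disappear.

The rule combines three known ideas. Testing for stochastic behavior and switching when the test fails is the strategy of Bubeck and Slivkins \cite{BS}. The test is the intersection of confidence intervals from adaptive estimation \cite{GN,Kat}. That repeating the last outcome gives a forecast with bounded total bias is folklore in sequential calibration. What we add is the observation that together they supply everything the approach of \cite{BCCF} needs.

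The complete proof occupies Appendices~\ref{app:regret}--\ref{app:final}. It includes the regret analysis and uses no lemma of \cite{BCCF}. As a supplement, Section~\ref{sec:original} derives the guarantees for the original learning rates too, once these are capped at $1$.

\section{Model and Preliminaries}

Write $[N]=\{1,\dots,N\}$, and let $\Delta_K$ be the set of distributions on $[K]$. In round $t\in[T]$ the learner chooses $x_t\in\Delta_K$ and draws $a_t\sim x_t$. It observes a reward $f_t(a_t)\in[0,1]$ and costs $g_t^{(i)}(a_t)\in[-1,1]$ for $i\in[m]$. The functions $f_t$ are arbitrary and fixed in advance. We denote by $n_t(a)$ the number of plays of $a$ in rounds $1,\dots,t$. The violations are
\[
V_t^{(i)}=\sum_{\tau\le t}g_\tau^{(i)}(a_\tau),\qquad V_t=\max_{i\in[m]}V_t^{(i)}.
\]

\paragraph{Stochastic Benchmark}
Here the $g_t=(g_t^{(i)})_{i\in[m]}$ are i.i.d.\ with means $\bar g^{(i)}$. The set $\cX^\star=\{x\in\Delta_K:\ip{x}{\bar g^{(i)}}\le0\ \forall i\}$ is only assumed to be non-empty, and the regret is
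\[
R_T=\max_{x\in\cX^\star}\sum_{t\le T}\ip{x}{f_t}-\sum_{t\le T}f_t(a_t).
\]

\paragraph{Adversarial Benchmark}
Here $(g_t)$ is any sequence for which $\rho=-\min_a\max_{t,i}g_t^{(i)}(a)$ is non-negative. Let $a^\varnothing$ attain the minimum. The learner knows neither $\rho$ nor $a^\varnothing$. With $\alpha=\rho/(1+\rho)$, the $\alpha$-regret is
\[
\alpha\text{-}R_T=\alpha\max_{x\in\Delta_K}\sum_{t\le T}\ip{x}{f_t}-\sum_{t\le T}f_t(a_t).
\]

\subsection{Parameters and standard tools}

Fix a failure probability $\epsilon\in(0,1)$. We use the parameter values of \cite{BCCF}:
\[
\lambda=\log\frac{2K}{\epsilon},\qquad \beta=\sqrt{\frac{\lambda}{KT}},\qquad L=\log\frac{28mKT^2}{\epsilon},\qquad c=\sqrt{2L}>2.
\]
Let $D(u\|x)=\sum_a u(a)\log(u(a)/x(a))$ be the relative entropy. We quote two classical facts.

\paragraph{Pythagorean inequality \cite{Csi}.}
Let $y\in\Delta_K$, and let $\cX\subseteq\Delta_K$ be closed and convex with $D(u\|y)<\infty$ for some $u\in\cX$. Then $D(\cdot\|y)$ has a unique minimizer $x$ on $\cX$, and $D(u\|x)\le D(u\|y)$ for all $u\in\cX$.

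\paragraph{Hoeffding--Azuma inequality \cite{Hoe,Azu}.}
Consider $n$ martingale differences, each lying in an interval of length $d$ determined by the past. Their sum exceeds $dc\sqrt n/2$ with probability at most $e^{-c^2/2}=e^{-L}$. In particular, suppose each $h_\tau\in\mathbb R^K$ is determined before round $\tau$ and has entries in an interval of length $4$. Then for each $t$, with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:azuma}
\sum_{\tau\le t}h_\tau(a_\tau)\le\sum_{\tau\le t}\ip{x_\tau}{h_\tau}+2c\sqrt t.
\end{equation}

\section{Our Approach}

\begin{algorithm}[h]
\caption{The scheme of \cite{BCCF}, with the estimator of Section~\ref{sec:sets}}\label{alg}
\begin{algorithmic}[1]
\State $\hat x_1\gets$ the uniform distribution on $[K]$
\For{$t=1,\dots,T$}
\State Compute the bonus $b_t$ and the estimates $\hat g_t^{(i)}$ as in Section~\ref{sec:sets}
\State $\hX_t\gets\{x\in\Delta_K:\ip{x}{\hat g_t^{(i)}-b_t}\le0\ \ \forall i\in[m]\}$
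\State $x_t\gets\argmin_{x\in\hX_t}D(x\|\hat x_t)$
\State Draw $a_t\sim x_t$ and observe its reward and costs
\State $z_t(a)\gets\beta\,(1-f_t(a))\,\ind{a_t=a}/(x_t(a)+\beta/2)$ for all $a$
\State $\hat x_{t+1}(a)\gets x_t(a)e^{-z_t(a)}/W_t$ for all $a$, where $W_t=\sum_{a'}x_t(a')e^{-z_t(a')}$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} alternates an exponential-weights step with a projection onto an estimate $\hX_t$ of the feasible set. If $\hX_t$ has no point at finite divergence from $\hat x_t$, we set $x_t=\hat x_t$, so that the process is always defined. The analysis asks two things of the estimates.
\begin{enumerate}
\item[\textbf{i)}] Some good strategy lies in every $\hX_t$. This controls the regret.
\item[\textbf{ii)}] Along the plays of each action, the observed costs exceed the estimates by little \emph{in total}. This controls the violation.
\end{enumerate}
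The second requirement concerns a signed sum, so it can hold even when every single estimate is far off. This is why an estimate as noisy as the last sample is useful.

\section{No-regret on moving sets}\label{sec:regret}

The update of $x_t$ is \textsf{EXP3-IX} \cite{Neu} with the projection used in \cite{BCCF}. It competes with every strategy that is never excluded, however the estimates are computed from the past.

\begin{theorem}\label{th:regret}
On every run with $\bigcap_t\hX_t\ne\emptyset$, we have $x_t\in\hX_t$ for all $t$. Moreover, with probability at least $1-\epsilon/2$, every $u\in\bigcap_t\hX_t$ satisfies
\[
\sum_{t\le T}\bigl(\ip{u}{f_t}-f_t(a_t)\bigr)\le4\sqrt{KT\lambda}.
\]
\end{theorem}

This bound is from \cite{BCCF}. Our proof is a condensed form of the argument given there and in \cite{Neu}.

\section{How to build the sets}\label{sec:sets}

\subsection{How to set the bonus}

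Define the confidence radii $r(0)=2$ and $r(n)=\min\{2,c/\sqrt n\}$ for $n\ge1$. The bonus is $b_t(a)=r(n_{t-1}(a))$. For $n\ge1$ we have $\sum_{k=1}^nk^{-1/2}\le2\sqrt n-1$. Since $c>2$, it follows that
\begin{equation}\label{eq:radii}
\sum_{k=1}^{n}r(k-1)\le2+c\,(2\sqrt n-1)\le2c\sqrt n.
\end{equation}

\subsection{How to set the weights}

Consider numbers $y_1,y_2,\ldots\in[-1,1]$. Let $\bar y_k$ be the mean of the first $k$ of them, with $\bar y_0=0$. We say that $\mu\in[-1,1]$ \emph{fits} $y_1,\dots,y_n$ if
\[
|\bar y_k-\mu|\le r(k)\qquad\text{for all }0\le k\le n.
\]
After $n\ge0$ terms, we estimate the next one by
\begin{equation}\label{eq:rule}
\hat y_{n+1}=\begin{cases}\bar y_n&\text{if some $\mu$ fits $y_1,\dots,y_n$,}\\ y_n&\text{otherwise.}\end{cases}
\end{equation}
In particular $\hat y_1=0$. The test takes constant time per sample, as it only maintains the endpoints of an intersection of intervals.

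Algorithm~\ref{alg} applies this rule separately to each action $a$ and constraint $i$. That is, $\hat g_t^{(i)}(a)=\hat y_{n+1}$, where $y_1,\dots,y_n$ are the values of the $i$-th cost at the $n=n_{t-1}(a)$ earlier plays of $a$. The following lemma is the core of the proof.

\begin{lemma}\label{lem:main}
Every sequence $y_1,\dots,y_n\in[-1,1]$ satisfies $\sum_{k=1}^n(y_k-\hat y_k)\le4c\sqrt n$.
\end{lemma}

While some $\mu$ fits, it plays the role of a true mean, however the sequence was generated. Once none fits, the errors are $y_k-y_{k-1}$ and cancel. Summing over the actions bounds the violation in both settings at once.

\begin{theorem}\label{th:viol}
In either setting, the following holds with probability at least $1-\epsilon/28$: if $\bigcap_t\hX_t\ne\emptyset$, then $V_t\le12\sqrt{KtL}$ for all $t\in[T]$.
\end{theorem}

\section{Putting everything together}\label{sec:final}

In view of Theorems~\ref{th:regret} and~\ref{th:viol}, it remains to exhibit a good strategy in $\bigcap_t\hX_t$. With stochastic costs, the true means fit with high probability, and then no point of $\cX^\star$ is ever excluded.

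\begin{theorem}\label{th:stoch}
Under stochastic constraints, with probability at least $1-\epsilon$, Algorithm~\ref{alg} satisfies
\[
R_T\le4\sqrt{KT\log(2K/\epsilon)}\quad\text{and}\quad V_t\le12\sqrt{Kt\log(28mKT^2/\epsilon)}\quad\forall t\in[T].
\]
\end{theorem}

With adversarial costs, both branches of \eqref{eq:rule} return an average of past samples. Hence $a^\varnothing$ always appears to have slack $\rho$, which leaves room for weight $\alpha$ on any other strategy.

\begin{theorem}\label{th:adv}
Under adversarial constraints, with probability at least $1-\epsilon$, Algorithm~\ref{alg} satisfies
\[
\alpha\text{-}R_T\le4\sqrt{KT\log(2K/\epsilon)}\quad\text{and}\quad V_t\le12\sqrt{Kt\log(28mKT^2/\epsilon)}\quad\forall t\in[T],
\]
where $\alpha=\rho/(1+\rho)$.
\end{theorem}

These are the two main theorems of \cite{BCCF}, with $12$ in place of $53$.

\subsection{Positive violations in the stochastic setting}

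The expected violations are small even when rounds cannot compensate for each other. Write $v^+=\max\{v,0\}$ and $\mathcal V_t^+=\max_i\sum_{\tau\le t}\ip{x_\tau}{\bar g^{(i)}}^+$. The next bound appears in \cite{BCCF} with constant $16$.

\begin{theorem}\label{th:pos}
Under stochastic constraints, with probability at least $1-\epsilon$, the bounds of Theorem~\ref{th:stoch} hold together with
\[
\mathcal V_t^+\le9\sqrt{Kt\log(28mKT^2/\epsilon)}\quad\forall t\in[T].
\]
\end{theorem}

\subsection{The original learning rates}\label{sec:original}

Nothing above depends on this subsection, which is for readers interested in the particular estimator of \cite{BCCF}. That estimator starts from $\hat g_1^{(i)}=0$ and changes only the entry of the action played:
\begin{equation}\label{eq:orig}
\hat g_{t+1}^{(i)}(a_t)=\hat g_t^{(i)}(a_t)+\eta_t^{(i)}\bigl(g_t^{(i)}(a_t)-\hat g_t^{(i)}(a_t)\bigr),\qquad
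\eta_t^{(i)}=\min\Bigl\{1,\frac{1+\Gamma_t^{(i)}}{n_t(a_t)}\Bigr\}.
\end{equation}
Here $\Gamma_t^{(i)}=\min\{\theta_t,(V_{t-1}^{(i)}-\theta_t)^+\}$ and $\theta_t=21\sqrt{Kt(L-\log2)}$.

The formulas printed in \cite{BCCF} cap neither the rate at $1$ nor the bonus at $2$. However, the proofs there treat the estimates as convex combinations of samples and the bonus as bounded by a constant. The two caps secure these properties, and we make no claim about the uncapped formulas.

\begin{theorem}\label{th:orig}
Theorems~\ref{th:stoch} and~\ref{th:pos} remain true when Algorithm~\ref{alg} uses the estimator \eqref{eq:orig}. So does Theorem~\ref{th:adv}, with $53$ in place of $12$.
\end{theorem}

\appendix

\section{Further Related Works}\label{app:related}

\paragraph{Moving sets.} Implicit exploration was introduced by Koc\'ak et al.~\cite{KNVM}, and its high-probability analysis is due to Neu \cite{Neu}. Jin et al.~\cite{Jin} combine it with projections onto changing confidence sets. The reduction of the present problem to moving sets, including the two comparators used in Appendix~\ref{app:final}, is due to \cite{BCCF}.

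\paragraph{Intermediate regimes.} Stradi et al.~\cite{SKCMG} measure the non-stationarity of the constraints by a quantity $C$. Under bandit feedback and Slater's condition, they obtain $\widetilde O(\sqrt T+C\sqrt T)$ regret and $\widetilde O(\sqrt T+C)$ positive violation. Since $C$ can be linear in $T$, these bounds do not imply Theorem~\ref{th:adv}.

\section{Proofs omitted from Section~\ref{sec:regret}}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{th:regret}]
Let $\ell_t=1-f_t$, and write $x,z,\ell$ for the entries of $x_t,z_t,\ell_t$ at $a_t$. The definition of $z_t$ gives $xz=\beta\ell-\beta z/2\le\beta$. Hence
\[
\log W_t\le W_t-1=x(e^{-z}-1)\le-xz+\tfrac12xz^2\le-\beta\ell+\beta z.
\]
Let $u\in\bigcap_t\hX_t$. If $D(u\|\hat x_t)$ is finite, then $x_t$ is the projection of $\hat x_t$ onto $\hX_t$, and the Pythagorean inequality gives
\begin{align*}
D(u\|\hat x_{t+1})&=D(u\|x_t)+\ip{u}{z_t}+\log W_t\\
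&\le D(u\|\hat x_t)+\sum_a(u(a)+\beta)z_t(a)-\beta\ell_t(a_t).
\end{align*}
Since $D(u\|\hat x_1)\le\log K\le\lambda$, all these divergences are finite, which proves the first claim. Summing over $t$ yields
\begin{equation}\label{eq:path}
\beta\sum_t\ell_t(a_t)\le\lambda+\sum_a(u(a)+\beta)\sum_tz_t(a).
\end{equation}

Next, apply $s/(1+s/2)\le\log(1+s)$ with $s=\beta\ell/x\ge0$. As $\ell\le1$, we have $z\le s/(1+s/2)$, and so $e^z\le1+\beta\ell/x$. Therefore, for every action $a$,
\[
\mathbb E\bigl[e^{z_t(a)}\mid\text{rounds }1,\dots,t-1\bigr]\le1+\beta\ell_t(a)\le e^{\beta\ell_t(a)}.
\]
Thus $\exp\sum_t(z_t(a)-\beta\ell_t(a))$ has mean at most $1$. By Markov's inequality, with probability at least $1-Ke^{-\lambda}=1-\epsilon/2$ we have $\sum_tz_t(a)\le\beta\sum_t\ell_t(a)+\lambda$ for all $a$. Substituting into \eqref{eq:path},
\[
\sum_t\bigl(\ell_t(a_t)-\ip{u}{\ell_t}\bigr)\le\frac{2\lambda}{\beta}+\beta KT+K\lambda=3\sqrt{KT\lambda}+K\lambda.
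\]
The left side is the regret against $u$. If $K\lambda\le T$, the right side is at most $4\sqrt{KT\lambda}$. Otherwise the regret is at most $T\le\sqrt{KT\lambda}$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:sets}}\label{app:sets}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $s\le n$ be the largest index such that some $\mu$ fits $y_1,\dots,y_s$. This $\mu$ also fits all shorter prefixes. So $\hat y_k=\bar y_{k-1}$ for $k\le s+1$, and $\hat y_k=y_{k-1}$ for $s+1<k\le n$. By the definition of a fit and \eqref{eq:radii},
\[
\sum_{k=1}^s(y_k-\hat y_k)=s(\bar y_s-\mu)+\sum_{k=1}^s(\mu-\bar y_{k-1})\le s\,r(s)+\sum_{k=1}^sr(k-1)\le3c\sqrt s.
\]
If $s<n$, the remaining terms telescope:
\[
\sum_{k=s+1}^n(y_k-\hat y_k)=y_n-\bar y_s\le2\le c\sqrt n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:viol}]
Fix $i$ and $t$, and let $h_\tau=\hat g_\tau^{(i)}-b_\tau\in[-3,1]^K$. Then
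\begin{equation}\label{eq:split}
V_t^{(i)}=\sum_{\tau\le t}\bigl(g_\tau^{(i)}(a_\tau)-\hat g_\tau^{(i)}(a_\tau)\bigr)+\sum_{\tau\le t}b_\tau(a_\tau)+\sum_{\tau\le t}h_\tau(a_\tau).
\end{equation}
Group the rounds by action and use $\sum_a\sqrt{n_t(a)}\le\sqrt{Kt}$. The first sum is at most $4c\sqrt{Kt}$ by Lemma~\ref{lem:main}, and the second is at most $2c\sqrt{Kt}$ by \eqref{eq:radii}.

With probability at least $1-mTe^{-L}\ge1-\epsilon/28$, inequality \eqref{eq:azuma} holds for all $i$ and $t$. If moreover $\bigcap_\tau\hX_\tau\ne\emptyset$, then $x_\tau\in\hX_\tau$ by Theorem~\ref{th:regret}. So $\ip{x_\tau}{h_\tau}\le0$, and the third sum is at most $2c\sqrt t$. Altogether, $V_t^{(i)}\le8c\sqrt{Kt}\le12\sqrt{KtL}$.
\end{proof}

\section{Proofs omitted from Section~\ref{sec:final}}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{th:stoch}]
Let $\cC$ be the event that, for all $a$ and $i$, the mean $\bar g^{(i)}(a)$ fits the whole sequence of $i$-th costs observed at the plays of $a$. Each $g_t$ is independent of the pair formed by $a_t$ and the past. Hence this sequence, continued by fresh draws after round $T$, is i.i.d. By Hoeffding's inequality, the mean of its first $k$ terms is farther than $r(k)$ from $\bar g^{(i)}(a)$ with probability at most $2e^{-L}$. So $\cC$ fails with probability at most $2mKTe^{-L}\le\epsilon/14$.

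On $\cC$, rule \eqref{eq:rule} always returns the empirical mean, and
\begin{equation}\label{eq:clean}
|\hat g_t^{(i)}(a)-\bar g^{(i)}(a)|\le b_t(a)\qquad\text{for all }t,i,a.
\end{equation}
Thus $\hat g_t^{(i)}-b_t\le\bar g^{(i)}$ entrywise, and $\emptyset\ne\cX^\star\subseteq\bigcap_t\hX_t$. Theorems~\ref{th:regret} and~\ref{th:viol} now give both bounds, with total failure probability at most $\epsilon/14+\epsilon/2+\epsilon/28=17\epsilon/28$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:adv}]
Every entry of $\hat g_t^{(i)}-b_t$ is at most $1$. The entry at $a^\varnothing$ is at most $-\rho$: it equals $-2$ until $a^\varnothing$ is played, and afterwards $\hat g_t^{(i)}(a^\varnothing)$ is a convex combination of costs that are at most $-\rho$.

Let $x^\star$ maximize $\sum_t\ip{x}{f_t}$ over $\Delta_K$, let $x^\varnothing$ be the point mass at $a^\varnothing$, and put $u=\alpha x^\star+(1-\alpha)x^\varnothing$. Then, for all $t$ and $i$,
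\[
\ip{u}{\hat g_t^{(i)}-b_t}\le\alpha-(1-\alpha)\rho=0\qquad\text{and}\qquad\ip{u}{f_t}\ge\alpha\ip{x^\star}{f_t}.
\]
So $u\in\bigcap_t\hX_t$, and Theorems~\ref{th:regret} and~\ref{th:viol} give both bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Work on the events used for Theorem~\ref{th:stoch}. By \eqref{eq:clean} and $x_\tau\in\hX_\tau$,
\[
\ip{x_\tau}{\bar g^{(i)}}\le\ip{x_\tau}{\hat g_\tau^{(i)}+b_\tau}\le2\ip{x_\tau}{b_\tau},
\]
and the right side is non-negative. Apply \eqref{eq:azuma} to $h_\tau=-2b_\tau$ for all $t$, which adds $Te^{-L}\le\epsilon/28$ to the failure probability. Bounding the sum of the bonuses as in \eqref{eq:split}, we get
\[
\mathcal V_t^+\le2\sum_{\tau\le t}b_\tau(a_\tau)+2c\sqrt t\le6c\sqrt{Kt}\le9\sqrt{KtL}.\qedhere
\]
\end{proof}

\section{Proof omitted from Section~\ref{sec:original}: The original learning rates}

\begin{proof}[Proof of Theorem~\ref{th:orig}]
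\emph{Stochastic setting.} Run the algorithm twice with the same costs and random seeds, first with \eqref{eq:rule} and then with \eqref{eq:orig}. On the events used for Theorem~\ref{th:pos}, the first run always uses empirical means and has $V_{t-1}\le12\sqrt{KtL}\le\theta_t$. Suppose that the two runs agree through round $t$. Then the second has $\Gamma_t^{(i)}=0$ and $\eta_t^{(i)}=1/n_t(a_t)$, so its next estimates are empirical means as well. By induction the runs coincide, and they satisfy the same bounds.

\emph{Adversarial setting.} The rates lie in $(0,1]$ and equal $1$ at the first play of an action. So the estimate of a played action is a convex combination of its samples. The proof of Theorem~\ref{th:adv} therefore still gives the regret bound and $x_\tau\in\hX_\tau$ for all $\tau$.

For the violation, fix $i$ and drop it from the notation. We may assume $t\ge K$, since otherwise $V_t\le t\le\sqrt{Kt}$. Let $s\le t$ be the last round with $V_{s-1}<2\theta_s$; round $1$ has this property. Then $V_s\le2\theta_t+1$. For $\tau\ge0$ define
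\[
q_\tau(a)=\max\Bigl\{1,\frac{n_\tau(a)}{1+\theta_\tau}\Bigr\},\qquad\Phi_\tau=\sum_aq_\tau(a)\bigl(1-\hat g_{\tau+1}(a)\bigr)\ge0.
\]
Since $\theta_\tau$ increases, $q_\tau(a)\le q_{\tau-1}(a)+\ind{a_\tau=a}/\theta_\tau$. As $q_0=1$ and $0\le1-\hat g\le2$, this gives $\Phi_s\le2K+\sum_{\tau=1}^s2/\theta_\tau$. For $s<\tau\le t$ we have $\Gamma_\tau=\theta_\tau$, hence $\eta_\tau=1/q_\tau(a_\tau)$, and so
\[
\Phi_\tau+g_\tau(a_\tau)-\hat g_\tau(a_\tau)=\sum_aq_\tau(a)\bigl(1-\hat g_\tau(a)\bigr)\le\Phi_{\tau-1}+\frac{2}{\theta_\tau}.
\]
Summing, and using $\theta_\tau\ge21\sqrt\tau$,
\[
\sum_{\tau=s+1}^t\bigl(g_\tau(a_\tau)-\hat g_\tau(a_\tau)\bigr)\le2K+\sum_{\tau=1}^t\frac2{\theta_\tau}\le2K+\sqrt t.
\]
Now split $V_t-V_s$ as in \eqref{eq:split}. The bonuses contribute at most $2c\sqrt{Kt}$. The third sum is at most $2c\sqrt t$ by the Hoeffding--Azuma inequality and a union bound over all constraints and intervals, which fails with probability at most $mT^2e^{-L}\le\epsilon/28$. Therefore
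\[
V_t\le2\theta_t+1+2K+\sqrt t+4c\sqrt{Kt}\le(42+4+4\sqrt2)\sqrt{KtL}\le53\sqrt{KtL}.\qedhere
\]
\end{proof}

\end{document}
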